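# Outer Loop Link Adaptation without Rate Loss: The Minimax Error Cost of Matching the Best Compliant Policy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A base station must transmit as fast as possible while holding its block error rate (BLER) to a target $\alpha$, and it learns only from ACK/NACK bits. We study this problem when the channel reports and BLER curves change arbitrarily from slot to slot. We assume that the BLER is nondecreasing in the rate, and that at least one of $N$ given report-to-rate policies is *compliant*, meaning that it meets the target in every slot. For $K+1$ equally spaced rates and a known horizon $T$, we give a deterministic algorithm with two guarantees that hold with probability $1-\delta$. Its cumulative transmitted rate never falls below that of any compliant policy. In every time window, its NACK count exceeds the target by at most

$$O\Big(\sqrt{T\,\ln(K+1)\,\ln(2NT/\delta)\,\ln(2KT)}\Big).$$

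All three logarithms are necessary. For fixed $\alpha$, large $T$, $K\le T$, and $N$ and $1/\delta$ between $T$ and $e^{\sqrt T}$, the bound is optimal up to a constant factor for the worst class of $N$ policies. In this range we also determine the minimax excess for every permitted rate loss up to a small constant fraction of $T$.

## I. Introduction

A cellular base station (BS) chooses a modulation and coding scheme (MCS) from the channel quality indicator (CQI) reported by the user. The report may be biased or stale, so Outer Loop Link Adaptation (OLLA) corrects the choice using acknowledgements (ACK) and negative acknowledgements (NACK). The aim is the highest rate that respects a BLER target.

Saishankar and Kalyani [1] modelled OLLA as a multi-armed bandit (MAB) whose arms are MCS offsets. They identified two special features: the arms are ordered, and the desired error probability is known. They used these to obtain a Probably Approximately Correct (PAC) binary search, and suggested that a known target should help in other bandit problems too. Their analysis leaves three matters open:

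1. It assumes that each offset has one fixed BLER, whatever the CQI and the time.
2. It searches an ordered list of offsets. CQI-dependent tables and learned predictors cross one another and cannot be bisected.
3. It bounds the length of exploration. The rate and BLER delivered, per user and system-wide, are assessed by simulation.

This paper addresses all three and determines the least price at which both objectives can be met.

The stationary search problem is well understood. It is noisy binary search, whose sample complexity was found in [2] and sharpened in [3]. The work in [4] gives instance-dependent asymptotics for a closely related problem. These results need a fixed BLER curve.

The work in [5] applies constrained Thompson sampling to a stationary link with $K$ rates. It states $O(\sqrt{KT\log K})$ throughput regret and $O(\sqrt{KT})$ constraint violation. The schemes in [6], [7] track a varying channel through a BLER model. The regret bounds in [7] concern the estimation loss.

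Constrained contextual bandits allow arbitrary reports. For policies that are feasible in every round, the work in [8] obtains $O(\sqrt T)$ regret and $O(T^{3/4})$ violation, with factors polynomial in $K$. The work in [9] uses a regression oracle with squared error $D$, and its bounds are at best of order $\sqrt{KTD}$. The methods of [5], [8], [9] allow unknown rewards and randomized benchmarks, which we do not treat. They do not use the order of the rates.

For convex constraints with gradient feedback, the work in [10] attains $O(\sqrt T\log T)$ violation, and the work in [11] obtains bounded regret from perfect predictions of the losses. Aggarwal [12] shows that, with noisy constraint values and $O(\sqrt T)$ regret, the optimal violation is of order $\sqrt{T\log T}$. Our lower bound shows that in link adaptation this logarithm multiplies two others.

The closest algorithmic relative is apple tasting [13], which corresponds to two rates and noiseless feedback. Chase and Mehalel [14] solved it deterministically with $O(\sqrt{T\log N})$ mistakes by exponential weights.

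Our approach rests on one observation. A transmission at a given rate tests every policy that recommended that rate or a higher one, because each of them predicts a BLER of at most $\alpha$ for it. Hence no BLER has to be estimated. The main contributions are as follows.

- **An algorithm without rate loss (Theorem 1).** For monotone curves and equally spaced rates, it keeps up with every compliant policy at all times, with high probability. If such a policy exists, the excess errors depend only logarithmically on the number of rates. The error bound holds system-wide, per user and per MCS, on every window. No strictly safe rate is needed.
- **A matching lower bound (Theorem 2 and Corollary 1).** For worst-case policy classes, in the range stated in the abstract, we determine the trade-off between rate loss and excess errors up to constants.
- **A version for BLER predictors (Theorem 3).** Suppose the lowest rate always meets the target and a predictor has a known bound on its cumulative squared error. Then one linear program per slot matches, in mean rate, a genie that knows every curve.

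### A. Brief Outline

Section II gives the model. Section III states the objective and proves a lemma on ordered rates. Section IV presents the algorithm, Section V the lower bound, and Section VI the version for predictors.

## II. System Model

The MCS indices $0,\dots,K$, where $K\ge1$, have known normalized rates

$$0\le r(0)<r(1)<\dots<r(K)\le1 .$$

The table is *equally spaced* if $r(k)=k/K$. The target BLER is $\alpha\in(0,1)$, and $\beta=1-\alpha$. The horizon $T$ is known. Each slot $t=1,\dots,T$ has three steps.

1. The channel selects a report $x_t$ and a nondecreasing curve $q_t:\{0,\dots,K\}\to[0,1]$. Both may depend on the whole past.
2. The BS sees $x_t$, but not $q_t$, and selects an index $a_t$.
3. The BS receives $Y_t\in\{0,1\}$, where $1$ is a NACK. Given everything so far, $Y_t=1$ with probability $q_t(a_t)$.

The report may contain the CQI, the identity of the scheduled user, and any other side information.

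A BLER target can be imposed on several accounts at once. To express this, let $\psi_t(k)$ be vectors of a fixed finite dimension, with nonnegative entries and Euclidean norm at most $1$. They are known to the BS at step 2. Define the *excess*

$$\mathrm{Exc}=\max_I\Big\|\Big(\sum_{t\in I}\psi_t(a_t)(Y_t-\alpha)\Big)_+\Big\|,$$

where $I$ ranges over intervals of slots and the positive part is taken entrywise. For $\psi\equiv1$, the bound $\mathrm{Exc}\le V$ says that every window $I$ contains at most $\alpha|I|+V$ NACKs.

## III. Outer Loop Link Adaptation as an MAB over Policies

A policy $\pi$ maps reports to indices, and we write $\pi_t=\pi(x_t)$. The BS is given a class $\Pi$ of $N$ policies. The offsets of [1] form one such class.

A policy is *compliant* if $q_t(\pi_t)\le\alpha$ for all $t\le T$. Feasibility in every round is the usual benchmark under adversarial constraints, because benchmarks that are feasible only on average cannot be matched in general [15]. To allow some model error, we call $\pi$ *$\Gamma$-compliant* if

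$$\sum_{t\le T}(q_t(\pi_t)-\alpha)_+^2\le\Gamma .$$

As in [1], the objective is the transmitted rate. The *shortfall* against $\pi$ at time $t$ is $\sum_{s\le t}\big(r(\pi_s)-r(a_s)\big)$.

Let $R,V\ge0$. A possibly randomized algorithm is *$(R,V,\delta)$-PAC* for $\Pi$ if, on every channel, the following holds with probability at least $1-\delta$. If some policy is compliant, then the shortfall at time $T$ against every compliant policy is at most $R$, and $\sum_{t\le T}(Y_t-\alpha)\le V$. Our lower bound uses only this weak requirement.

The rate table enters through the number

$$\kappa=1+\max_{j}\sum_{k>j}\frac{r(k)-r(k-1)}{r(k)-r(j)} .\tag{1}$$

For equally spaced rates, $\kappa=1+\sum_{k=1}^K1/k\le2+\ln K$. If all gaps are at least $\Delta$, comparison with an integral gives $\kappa\le2+\ln(1/\Delta)$.

The next lemma says that some rate is both high enough and backed by enough policies. It is a form of the classical fact that a single posted price extracts a logarithmic fraction of the mean valuation; see, for example, [16].

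**Lemma 1.** *Let $\xi$ be a random index, let $S(k)=\mathbb P(\xi\ge k)$, and let $\theta,\lambda>0$. With the convention $1/0=\infty$,*

$$\min_k\Big\{\theta\big(\mathbb E\,r(\xi)-r(k)\big)+\frac{\lambda}{S(k)}\Big\}\le\lambda\kappa .$$

*Proof.* By scaling we may take $\theta=1$. Let $\phi=\max_k\{r(k)-\lambda/S(k)\}$, which is finite because $S(0)=1$. Let $j$ be the least index with $r(j)>\phi$. It exists because the maximizer has this property. For $k\ge j$ we have $S(k)\le\lambda/(r(k)-\phi)$. Therefore

$$\mathbb E\,r(\xi)-\phi\le(r(j)-\phi)S(j)+\sum_{k>j}\big(r(k)-r(k-1)\big)S(k)\le\lambda+\lambda\sum_{k>j}\frac{r(k)-r(k-1)}{r(k)-r(j)}\le\lambda\kappa .\qquad\blacksquare$$

## IV. Proposed PAC Solution

The solution has two parts. An outer loop sets the exchange rate between transmitted rate and errors. An inner rule chooses the MCS.

### A. Switching between Episodes

The outer loop keeps a virtual queue $Q$ of excess errors, as in [17], and a reserve $Z$ of rate that the BS can afford to lose. The inner rule will ensure that a long queue certifies a lead over every compliant policy. The reserve can then be doubled, which makes the BS more cautious.

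Given $R>0$ and $L\ge1$, set

$$m=\lceil\log_2(1+T/R)\rceil,\qquad n=\lceil T/m\rceil,\qquad\gamma=\sqrt{\frac{L}{3\kappa n}},\qquad b=\frac{18L}{\gamma}.\tag{2}$$

**Algorithm 1 (outer loop).** Set $Z=R$, and run the following until slot $T$.

1. Start an episode. Set $\theta=6L/Z$ and $Q=0$, and restart the inner rule.
2. In slot $t$, obtain $a_t$ from the inner rule and set the *stake* $z_t=\gamma\langle Q,\psi_t(a_t)\rangle/b$.
3. Observe $Y_t$, update the inner rule, and set $Q\leftarrow\big(Q+\psi_t(a_t)(Y_t-\alpha)\big)_+$.
4. If $\|Q\|\ge b$, double $Z$ and go to step 1. Otherwise, if the episode has lasted $n$ slots, halve $Z$ and go to step 1. Otherwise go to step 2.

Since $\|Q\|<b$ at step 2, we always have $0\le z_t\le\gamma$.

**Lemma 2.** *Fix a run of Algorithm 1 and numbers $g_t\le1$. Suppose that every initial segment $I$ of every episode satisfies, with that episode's $\theta$,*

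$$\theta\sum_{t\in I}g_t\ \ge\ \sum_{t\in I}z_t(Y_t-\alpha)-2L .\tag{3}$$

*Then $\sum_{s\le t}g_s>-R$ for every $t$, and $\mathrm{Exc}\le200\sqrt{\kappa LmT}$.*

*Proof.* In slot $t$, the quantity $\|Q\|^2$ increases by at most $2(b/\gamma)z_t(Y_t-\alpha)+1$. With $Q$ evaluated at the end of $I$, this gives

$$\sum_{t\in I}z_t(Y_t-\alpha)\ge\frac{\gamma}{2b}\big(\|Q\|^2-n\big)=\frac{9L\|Q\|^2}{b^2}-\frac1{108\kappa}.$$

The subtracted term is at most $L$. By (3) and $\theta=6L/Z$,

$$\sum_{t\in I}g_t\ge Z\Big(\frac{3\|Q\|^2}{2b^2}-\frac12\Big).$$

The right side is always at least $-Z/2$, and it is at least $Z$ when $\|Q\|\ge b$. By induction, $R+\sum_{s\le t}g_s\ge Z$ after each update of $Z$. Within an episode, $R+\sum_{s\le t}g_s\ge Z/2>0$. This proves the first claim.

It also shows that $Z\le R+T\le2^mR$. There are at most $T/n\le m$ halvings. Hence there are at most $2m$ doublings and at most $3m+1$ episodes.

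For an interval inside one episode, the sum of $\psi_t(a_t)(Y_t-\alpha)$ is entrywise at most the queue at the end of that interval. This queue has norm at most $b+1$. Splitting a general interval among episodes gives $\mathrm{Exc}\le4m(b+1)$.

If $m\le T$, then $n\le2T/m$ and $b+1\le46\sqrt{\kappa LT/m}$, which proves the second claim. If $m>T$, the trivial bound $\mathrm{Exc}\le T$ suffices. $\blacksquare$

### B. Final Algorithm

We need an inner rule that satisfies (3) for every $\theta$, however large. It keeps a weight for each policy, and shares the credit for an ACK and the blame for a NACK among the policies that backed the chosen rate.

The term $\gamma$ in the denominators below is the implicit exploration device of [18]. Tail probabilities also appear in estimators for one-sided feedback [19]. In that setting a play reveals the losses of all actions on one side. Here it returns one noisy bit about one action.

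**Algorithm 2 (inner rule).** At the start of an episode, set $w(\pi)=1/N$ for all $\pi$. In slot $t$:

1. Form the distribution $p(\pi)\propto w(\pi)e^{\theta r(\pi_t)}$ and its tail $S(k)=\sum_{\pi:\pi_t\ge k}p(\pi)$.
2. Let $a_t$ be the least index that maximizes
$$\theta r(k)-\frac{3\gamma^2}{S(k)+\gamma}.$$
3. After the feedback, set $u_t=z_t/(S(a_t)+\gamma)$ and $v_t=u_t(\alpha-Y_t)+u_t^2/4$.
4. Multiply each $w(\pi)$ by
$$\exp\Big(\theta\big(r(\pi_t)-r(a_t)\big)+v_t\mathbf 1\{\pi_t\ge a_t\}\Big).$$

**Theorem 1.** *Let $R>0$, $\Gamma\ge0$ and $\delta\in(0,1)$. Run Algorithms 1 and 2 with $L=1+\ln(N^2T/\delta)+2\Gamma$. On every channel of Section II, the following holds with probability at least $1-\delta$. If $\Pi$ contains a $\Gamma$-compliant policy, then:*

1. *the shortfall against every $\Gamma$-compliant policy is less than $R$ at every time $t\le T$;*
2. $\mathrm{Exc}\le200\sqrt{\kappa\,L\,T\,\lceil\log_2(1+T/R)\rceil}$.

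*Proof.* We bound the total weight from above and the weight of a $\Gamma$-compliant policy from below.

*The total weight.* Let $W$ and $W'$ be the total weights before and after slot $t$. Write $S=S(a_t)$, $u=u_t$, $y=\alpha-Y_t$ and $\bar r=\sum_\pi p(\pi)r(\pi_t)$. Then

$$\frac{W'}{W}=\frac{e^{-\theta r(a_t)}}{\sum_\pi p(\pi)e^{-\theta r(\pi_t)}}\,\big(1+S(e^{v_t}-1)\big).$$

Jensen's inequality and $\ln(1+x)\le x$ give

$$\ln(W'/W)\le\theta\big(\bar r-r(a_t)\big)+S(e^{v_t}-1).\tag{4}$$

We have $0\le u\le1$ and $|y|\le1$. The Taylor coefficients in $u$ of $e^{uy+u^2/4}$ are bounded in absolute value by those of $e^{u+u^2/4}$. The latter coefficients of order at least two sum to $e^{5/4}-2<3/2$. Thus $e^{v_t}-1\le uy+\frac32u^2$. Since $Su=z_t-\gamma u\le\gamma$,

$$S(e^{v_t}-1)\le z_ty+\gamma u+\tfrac32\gamma u\le z_ty+\frac{3\gamma^2}{S+\gamma}.$$

Substitute this in (4). By the choice of $a_t$, and then Lemma 1 with $\lambda=3\gamma^2$,

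$$\ln(W'/W)\le z_ty+\min_k\Big\{\theta\big(\bar r-r(k)\big)+\frac{3\gamma^2}{S(k)+\gamma}\Big\}\le z_ty+3\kappa\gamma^2 .$$

An episode starts with total weight $1$, and $3\kappa\gamma^2n=L$. After any initial segment $I$ of an episode, the total weight therefore satisfies

$$\ln W\le L-\sum_{t\in I}z_t(Y_t-\alpha).\tag{5}$$

*The weight of one policy.* Fix $\pi$. Put $\chi_t=\mathbf 1\{\pi_t\ge a_t\}$ and $\epsilon_t=(q_t(\pi_t)-\alpha)_+$. If $\chi_t=1$, monotonicity gives $q_t(a_t)-\alpha\le\epsilon_t$. The quantities $\chi_t,u_t,\epsilon_t$ are determined before $Y_t$. Conditioning on everything before $Y_t$, Hoeffding's lemma gives

$$\mathbb E\,e^{-\chi_tv_t}\le\exp\Big(\chi_t\big(u_t\epsilon_t+u_t^2/8-u_t^2/4\big)\Big)\le e^{2\epsilon_t^2}.$$

For each starting slot $t_0$, the process $\exp\big(-\sum_{s=t_0}^t(\chi_sv_s+2\epsilon_s^2)\big)$ is thus a nonnegative supermartingale starting at $1$. Apply Ville's inequality and a union bound over $\pi$ and $t_0$. With probability at least $1-\delta$, for all policies and all intervals $I$,

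$$\sum_{t\in I}\chi_tv_t\ge-\ln(NT/\delta)-2\sum_{t\in I}\epsilon_t^2 .$$

On this event, let $\pi$ be $\Gamma$-compliant and put $g_t=r(a_t)-r(\pi_t)$. After an initial segment $I$ of an episode,

$$\ln w(\pi)=-\ln N-\theta\sum_{t\in I}g_t+\sum_{t\in I}\chi_tv_t\ge-L-\theta\sum_{t\in I}g_t .\tag{6}$$

Since $w(\pi)\le W$, inequalities (5) and (6) imply (3). Lemma 2 completes the proof. $\blacksquare$

### C. Consequences

*No rate loss.* For equally spaced rates, take $R=1/K$. A shortfall is then a multiple of $1/K$ that is less than $1/K$, so it is at most zero. With $\Gamma=0$ this is the result in the abstract.

*Several targets, and delivered bits.* Take $\psi_t(k)=\frac12\big(1,\,r(k),\,\mathbf e_{\mathrm{user}(t)},\,\mathbf e_k\big)$, where $\mathbf e$ denotes a coordinate vector. Let $V$ be the bound in Theorem 1. On every window, the excess NACK count is at most $2V$ for the system, for each user and for each MCS. The second coordinate gives, for every $\Gamma$-compliant $\pi$,

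$$\sum_{t\le T}r(a_t)(1-Y_t)\ge\beta\sum_{t\le T}r(\pi_t)-\beta R-2V .$$

The main term is what $\pi$ would deliver on average if it ran exactly at the target.

*CQI-to-MCS tables.* Let $\Pi$ consist of all nondecreasing maps from $C$ CQI values to indices, so that $N=\binom{C+K}{K}$. Each update multiplies $w(\pi)$ by a function of one table entry. The weights therefore factor over the entries, and a forward–backward pass computes $S$ in $O(CK)$ operations per slot.

*Partially ordered actions.* Suppose the actions split into chains, for example one per MIMO rank, and the BLER is monotone only within each chain. Read "$\pi_t\ge k$" as "in the same chain and at least as high". Then Theorem 1 holds with $\kappa=\sum_c\kappa_c$, where $\kappa_c$ is the number (1) for chain $c$.

Only Lemma 1 needs checking. Suppose $\xi$ lies in chain $c$ with probability $P_c>0$, with conditional mean rate $\bar r_c$. Apply Lemma 1 to the conditional law, with $\lambda/P_c$ in place of $\lambda$. This gives

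$$\max_k\{\theta r(k)-\lambda/S(k)\}\ge\theta\bar r_c-\lambda\kappa_c/P_c .$$

Averaging with weights $P_c$ proves the claim.

## V. A Matching Lower Bound

**Theorem 2.** *For every $\alpha\in(0,1)$ there are $c_\alpha,C_\alpha>0$ with the following property. Let $R\ge0$ and $\sigma=T/(R+1)$, and suppose that*

$$\sigma\ge C_\alpha,\qquad T\le N\le e^{\sqrt T},\qquad T\le1/\delta\le e^{\sqrt T}.\tag{7}$$

*Take any sub-table of at least two rates whose gaps are at least $\sigma^{-1/10}$, and let $\kappa'$ be the number (1) for it. There is a class of at most $N$ policies for which every $(R,V,\delta)$-PAC algorithm, even one that uses the whole table, has*

$$V\ge c_\alpha\sqrt{\kappa'\,T\,\ln(N/\delta)\,\ln\sigma}.$$

Each factor has its own source. Recommendations that make Lemma 1 tight produce $\kappa'$. The evidence needed to identify or reject a policy produces $\ln(N/\delta)$. Repeating the construction at geometrically growing scales produces $\ln\sigma$.

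*Proof.*

**Parameters.** Put $\Delta=\sigma^{-1/10}$. Discard the rates of the sub-table below the index that attains the maximum in (1). Call the remaining indices $k_0<\dots<k_h$. Define

$$d(k)=(r(k)-r(k_0))_+,\qquad d_\ell=d(k_\ell),\qquad H=\sum_{\ell=1}^h\frac{d_\ell-d_{\ell-1}}{d_\ell}=\kappa'-1\ge1 .$$

In this section $m$ and $n$ denote the number and length of the stages. Set

$$m=\big\lfloor\tfrac1{20}\log_2\sigma\big\rfloor,\quad n=\lfloor T/m\rfloor,\quad M=\lfloor(N-1)/m\rfloor,\quad A=\max\{M^{1/8},1/\delta\},$$

and, for $1\le i\le m$,

$$\nu=\tfrac12\sqrt{\alpha\beta\,nH\ln A},\qquad\eta_i=4^{i-m}\Delta/2,\qquad F_i=n\eta_iH,\qquad s_i=\nu/F_i .$$

For large $C_\alpha$ we have $m\ge1$, $n\ge T/(2m)$ and $M\ge N/(2m)\ge\sqrt N$. Also $\eta_1\ge\sigma^{-1/5}$, $h\le\sigma^{1/10}$, $\sigma\le T$ and $\ln T\le\ln A\le\sqrt T$. It follows that

$$F_1\ge\frac{(R+1)\sigma^{4/5}}{2m},\qquad s_1\le\sqrt{2m}\,T^{-1/20},\qquad h\eta_1^{-3}\le T^{7/10}.$$

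Hence, for large $C_\alpha$ and every $i$,

$$F_i\ge64(R+1),\qquad s_i\le\beta/2,\qquad hM^{-7/8}\le\eta_i^3/256,\qquad\ln A\ge8 .\tag{8}$$

**Policies and channels.** In a slot of stage $i$, the report consists of $i$ and indices $\xi_{t,1},\dots,\xi_{t,M}$. These are drawn independently of each other and of the past. They lie in $\{k_0,\dots,k_h\}$ and satisfy

$$\mathbb P(\xi_{t,j}\ge k_\ell)=\eta_i/d_\ell\le\tfrac12\qquad(1\le\ell\le h).$$

Thus $\mathbb E\,d(\xi_{t,j})=\eta_iH$.

Policy $\pi^{i,j}$ recommends $\xi_{t,j}$ in stage $i$ and $k_0$ in all other stages. One further policy, $\pi^0$, recommends $k_0$ in every stage. There are also *padding* slots, marked by a special report. In these, every policy recommends $K$ and $q_t\equiv\alpha$.

Stage $i$ has a type in $\{0,1,\dots,M\}$, which fixes its curves:

$$\text{type }0:\ \ q_t(k)=\alpha+s_id(k),\qquad\qquad\text{type }j\ge1:\ \ q_t(k)=\alpha+s_id(k)\mathbf 1\{k>\xi_{t,j}\}.$$

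These curves are nondecreasing and at least $\alpha$. The channel $(j_1,\dots,j_i)$ runs stages $1,\dots,i$ with the listed types and pads the remaining slots. On it, $\pi^0$ is compliant, and so is $\pi^{i,j_i}$ if $j_i\ge1$.

Let $X_i$ be the sum of $d(a_t)$ over stage $i$. On this channel, the final shortfall against $\pi^{i,j_i}$ is at least

$$\sum_{t\in\text{stage }i}d(\xi_{t,j_i})-\sum_{i'\le i}X_{i'} .\tag{9}$$

**Two estimates.** Fix a stage and drop its subscript.

First, the Bernoulli divergence satisfies $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. Since $s\le\beta/2$,

$$\max\big\{\mathrm{kl}(\alpha,\alpha+sd(k)),\ \mathrm{kl}(\alpha+sd(k),\alpha)\big\}\le\frac{2s^2d(k)^2}{\alpha\beta}=\frac{\ln A}{2\eta F}\,d(k)^2 .\tag{10}$$

Second, let $\omega_{t,j}\in[0,M^{-7/8}]$ be weights determined before slot $t$, whose sum $\mu_t$ has mean at most $1$. Put $B_t(k)=\sum_j\omega_{t,j}\mathbf 1\{\xi_{t,j}\ge k\}$. We claim that there is a random $e_t\ge0$ such that

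$$d(k)B_t(k)\le\mu_t\min\{\eta,\,d(k)/2\}+e_t\quad\text{for all }k,\qquad n\,\mathbb E e_t\le\eta F/16 .\tag{11}$$

Take $e_t=\max_{\ell\ge1}|d_\ell B_t(k_\ell)-\eta\mu_t|$. Given the past, $d_\ell B_t(k_\ell)$ has mean $\eta\mu_t$ and variance at most $\eta M^{-7/8}\mu_t$. By (8),

$$\mathbb Ee_t^2\le h\eta M^{-7/8}\le\eta^4/256 .$$

So $n\,\mathbb Ee_t\le n\eta^2/16\le\eta F/16$.

If $k\le k_0$ or $k>k_h$, then $d(k)B_t(k)=0$. If $k_{\ell-1}<k\le k_\ell$, then $B_t(k)=B_t(k_\ell)$, and so $d(k)B_t(k)\le(d(k)/d_\ell)\,\eta\mu_t+e_t$. As $d(k)\le d_\ell$ and $\eta/d_\ell\le1/2$, this proves (11).

**Reduction.** Fix an $(R,V,\delta)$-PAC algorithm. Because $\delta\le1/T$, on each of our channels the expected shortfall against the compliant policies named above is at most $R+1$. Likewise, the expectation of $\sum_t(Y_t-\alpha)$ is at most $V+1$.

We will choose the $m$ types, possibly at random, so that the following holds. If $\mathcal E_i\ge0$ is the expected sum of $Y_t-\alpha$ over stage $i$, then

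$$\sum_{i'\le i}4^{i'-i}\mathcal E_{i'}\ge\nu/9\qquad\text{for every }i\le m.\tag{12}$$

Summing (12) over $i$ gives $V+1\ge\sum_i\mathcal E_i\ge m\nu/12$. We have $n\ge T/(2m)$, $H\ge\kappa'/2$, $\ln A\ge\frac1{17}\ln(N/\delta)$ and $m\ge\frac1{40}\log_2\sigma$. The theorem follows, since the additive $1$ is absorbed for large $C_\alpha$. It remains to prove (12).

**Case 1: $A=M^{1/8}$.** Choose the types $J_1,\dots,J_m$ independently and uniformly from $\{1,\dots,M\}$. Fix a stage, drop its subscript, and number its slots $1,\dots,n$. Put

$$U=\mathbb E\sum_td(a_t)\mathbf 1\{a_t>\xi_{t,J}\},$$

so that $\mathcal E=sU$. We first show that

$$\mathbb EX\le3U+F/4 .\tag{13}$$

Let $\mathbb E_0$ denote expectation when this stage is given type $0$ and the earlier stages are unchanged. Let $\Lambda^j_t$ be the likelihood ratio of type $j$ to type $0$ after $t$ slots of the stage. Let $\tau_j$ be the first $t$ with $\Lambda^j_t>A$, or $\infty$ if there is none. Define

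$$\omega_{t,j}=\Lambda^j_{t-1}\mathbf 1\{\tau_j\ge t\}/M .$$

These weights are at most $M^{-7/8}$, and $\mathbb E_0\mu_t\le1$. So (11) applies under $\mathbb E_0$. For bounded quantities $f_j$ determined before $Y_t$, a change of measure gives

$$\mathbb E\big[\mathbf 1\{\tau_J\ge t\}f_J\big]=\mathbb E_0\sum_j\omega_{t,j}f_j .$$

In particular, define

$$X'=\mathbb E\sum_{t\le\tau_J\wedge n}d(a_t)=\mathbb E_0\sum_td(a_t)\mu_t,$$

$$G'=\mathbb E\sum_{t\le\tau_J\wedge n}d(a_t)\mathbf 1\{a_t\le\xi_{t,J}\}=\mathbb E_0\sum_td(a_t)B_t(a_t).$$

By definition $X'\le U+G'$. By (11) and $\eta\le1/2$, we have $G'\le X'/2+F/32$. Therefore

$$G'\le U+F/16,\qquad X'\le2U+F/16 .\tag{14}$$

Types $j$ and $0$ differ only when $a_t\le\xi_{t,j}$. By the chain rule, (10), (11) and (14),

$$\mathbb E\ln\Lambda^J_{\tau_J\wedge n}\le\frac{\ln A}{2\eta F}\,\mathbb E_0\sum_td(a_t)^2B_t(a_t)\le\frac{\ln A}{2F}\Big(X'+\frac F{16}\Big)\le\Big(\frac UF+\frac1{16}\Big)\ln A .$$

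The negative part of $\ln\Lambda^J_{\tau_J\wedge n}$ has mean at most $1$, by a change of measure and the bound $x\ln(1/x)\le1$. Since $\ln A\ge8$, Markov's inequality for the positive part gives

$$\mathbb P(\tau_J\le n)\le U/F+3/16 .$$

The variable $\xi_{t,J}$ is independent of the event $\{\tau_J<t\}$. Hence

$$G'':=\mathbb E\sum_{\tau_J<t\le n}d(a_t)\mathbf 1\{a_t\le\xi_{t,J}\}\le\sum_t\mathbb P(\tau_J<t)\,\eta H\le U+\frac{3F}{16}.$$

Since $\mathbb EX=U+G'+G''$, this and (14) prove (13).

Now restore the stage indices. The first $i$ stages have the same law on the channels $(J_1,\dots,J_m)$ and $(J_1,\dots,J_i)$. On the latter, (9) and (8) give

$$\sum_{i'\le i}\mathbb EX_{i'}\ge F_i-(R+1)\ge\tfrac23F_i .$$

Multiply by $s_i=4^{i'-i}s_{i'}$ and apply (13) to each stage:

$$\frac{2\nu}3\le\sum_{i'\le i}4^{i'-i}\Big(3\mathcal E_{i'}+\frac\nu4\Big)\le3\sum_{i'\le i}4^{i'-i}\mathcal E_{i'}+\frac\nu3 .$$

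This is (12).

**Case 2: $A=1/\delta$.** Give every stage type $0$, and write $\mathbb P_0,\mathbb E_0$ for this channel. Then $\mathcal E_i=s_i\mathbb E_0X_i$. So (12) follows once we show that

$$\sum_{i'\le i}\mathbb E_0X_{i'}\ge F_i/8\qquad\text{for every }i.$$

Suppose this fails for some $i$. Let $\mathbb P_j$ be the law on the $i$-stage channel $(0,\dots,0,j)$. Consider the event

$$\mathcal D_j=\Big\{\sum_{i'\le i}X_{i'}\le\frac{F_i}2\ \text{ and }\ \sum_{t\in\text{stage }i}d(\xi_{t,j})\ge\frac{3F_i}4\Big\}.$$

By (9), under $\mathbb P_j$ this event forces a shortfall of at least $F_i/4>R$. Hence $\mathbb P_j(\mathcal D_j)\le\delta$.

Under $\mathbb P_0$, the first condition fails with probability at most $1/4$ by Markov's inequality. The second sum has mean $F_i$ and variance at most $F_i$. By Chebyshev's inequality, the second condition fails with probability at most $16/F_i\le1/4$. Thus $\mathbb P_0(\mathcal D_j)\ge1/2$.

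Restrict both laws to the first $i$ stages. Data processing gives, for every $j$,

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\ge\tfrac12\ln(1/\delta)-\ln2\ge\tfrac14\ln A .$$

On the other hand, use the chain rule, (10), and (11) with $\omega_{t,j}=1/M$:

$$\frac1M\sum_j\mathrm{KL}(\mathbb P_0\|\mathbb P_j)\le\frac{\ln A}{2\eta_iF_i}\,\mathbb E_0\sum_{t\in\text{stage }i}d(a_t)^2B_t(a_t)\le\frac{\ln A}{2F_i}\Big(\mathbb E_0X_i+\frac{F_i}{16}\Big)\le\frac3{32}\ln A .$$

This contradiction proves (12) and the theorem. $\blacksquare$

The two theorems together give the trade-off.

**Corollary 1.** *Fix $\alpha$. Let the rates be equally spaced with $K\le T$, let $R\ge0$, and assume (7). Let $V^*$ be the infimum of those $V$ for which every class of at most $N$ policies has an $(R,V,\delta)$-PAC algorithm. Up to factors depending only on $\alpha$,*

$$V^*\asymp\sqrt{T\cdot\ln\frac N\delta\cdot\ln\frac T{R+1}\cdot\min\Big\{\ln(K+1),\ \ln\frac T{R+1}\Big\}} .$$

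*Proof.* For the lower bound, keep every $\lceil K\sigma^{-1/10}\rceil$-th rate. This sub-table has at least $\min\{K,\lfloor\sigma^{1/10}/2\rfloor\}$ equal gaps. Apply Theorem 2.

For the upper bound, use Theorem 1 with $\Gamma=0$ and $\psi\equiv1$. By (7), $L=O(\ln(N/\delta))$.

If $R<2$, run it with $1/K$ in place of $R$. The shortfall is then at most zero, and both $\ln(1+TK)$ and $\ln(K+1)$ are $O(\ln\sigma)$.

If $R\ge2$, keep every $\lceil KR/(2T)\rceil$-th rate, starting from index $0$, and round all recommendations down. This preserves compliance and costs at most $R/2$ in total. The sub-table has at most $\min\{K,3\sigma\}$ equal gaps. Run the algorithm on it with $R/2$ in place of $R$. $\blacksquare$

In this range, accepting a rate loss of $\sqrt T$, or even $T^{0.99}$, saves only a constant factor in errors over accepting no loss.

## VI. Another Approach: Using a BLER Predictor

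Algorithm 2 needs sums over the policy class. A BS may instead have an online predictor that outputs a curve $\hat q_t:\{0,\dots,K\}\to[0,1]$ before each decision. The same outer loop applies. Reductions to regression were developed in [20], and the minimax step below follows the idea of [21].

**Algorithm 3 (inner rule with a predictor).** Put $f(k)=(\hat q_t(k)-\alpha)_+$. Draw $a_t$ from a distribution $p_t$ on the indices that minimizes

$$\max_j\ \sum_kp(k)\Big[\theta\big(r(j)-r(k)\big)+\gamma f(k)-\tfrac12f(k)^2\mathbf 1\{k\le j\}\Big].\tag{15}$$

This is a linear program with $O(K)$ variables and constraints. The benchmark is now the genie $k_t^*=\max\{k:q_t(k)\le\alpha\}$.

**Theorem 3.** *Let $R>0$, $D\ge0$ and $\delta\in(0,1)$. Run Algorithms 1 and 3 with $L=1+D+\ln(T/\delta)$. On every channel of Section II, the following holds with probability at least $1-\delta$. If $q_t(0)\le\alpha$ for all $t$ and*

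$$\sum_{t\le T}\sum_kp_t(k)\big(\hat q_t(k)-q_t(k)\big)^2\le D,$$

*then $\mathrm{Exc}\le200\sqrt{\kappa LT\lceil\log_2(1+T/R)\rceil}$, and for every $t\le T$,*

$$\sum_{s\le t}\sum_kp_s(k)r(k)>\sum_{s\le t}r(k_s^*)-R .$$

*Proof.* We use the parameters (2). Let the maximizing index $j$ in (15) be random, with tail $S$. For each $k$,

$$\gamma f(k)-\tfrac12f(k)^2S(k)\le\frac{\gamma^2}{2S(k)} .$$

By Lemma 1 and the minimax theorem, the minimum of (15) is at most $\kappa\gamma^2/2$.

Suppose the two conditions of the theorem hold. Put $e(k)=|\hat q_t(k)-q_t(k)|$, $D_t=\sum_kp_t(k)e(k)^2$ and $g_t=\sum_kp_t(k)r(k)-r(k_t^*)$. For $k\le k_t^*$ we have $f(k)\le e(k)$. Taking $j=k_t^*$ in (15) gives

$$\gamma\sum_kp_t(k)f(k)\le\theta g_t+\kappa\gamma^2/2+D_t/2 .$$

Let $\zeta_t$ be the mean of $z_t(Y_t-\alpha)$ given everything before $a_t$ is drawn. We have $0\le z_t\le\gamma$, $(q_t(k)-\alpha)_+\le f(k)+e(k)$ and $\gamma e(k)\le(\gamma^2+e(k)^2)/2$. Therefore

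$$\zeta_t\le\theta g_t+\kappa\gamma^2+D_t .\tag{16}$$

On any channel, $z_t(Y_t-\alpha)$ lies in an interval of length $\gamma$. Apply Hoeffding's lemma, Ville's inequality and a union bound over starting slots. With probability at least $1-\delta$, every interval $I$ satisfies

$$\sum_{t\in I}\big(z_t(Y_t-\alpha)-\zeta_t\big)\le|I|\gamma^2/8+\ln(T/\delta).$$

Together with (16) and $(\kappa+\frac18)\gamma^2n\le L$, this gives (3). Lemma 2 completes the proof. $\blacksquare$

Theorem 3 concerns the mean of each randomized choice. By Azuma's inequality, the realized total rate differs from it by $O(\sqrt{T\ln(2/\delta)})$ with probability at least $1-\delta$.

## VII. Conclusions and Future Work

Ordered rates and a known target, the two features identified in [1], suffice for link adaptation on arbitrarily varying channels, provided some available policy meets the target in every slot. With equally spaced rates, the BS need give up no transmitted rate to such a policy. The cost of learning appears as extra errors, and Corollary 1 gives its minimax order in the range (7).

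The results have limits. The lower bound uses a large worst-case class, so particular classes, such as a short list of offsets, may be easier. The constants are not optimized, the bounds are informative only for long horizons, and no simulations are reported. Feedback is assumed to arrive before the next decision. Two natural next steps are the sharp dependence on $\alpha$ for very small targets and a matching bound for each individual policy class.
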